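\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\avg}{avg}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\nb}{n_{\rm b}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Accelerated Federated Edge Learning with Non-Coherent Over-the-Air Votes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study federated edge learning in which the devices cast one vote per parameter and the server compares received energies without channel state information. For non-convex losses, this link is known to give a gradient norm of order $N^{-1/2}$ after $N$ rounds when the batch size is proportional to $N$. We keep the link and the batch size, and change how the votes are formed and used. The new scheme recovers $N^{-1/2}$ under the original assumptions. With $N$ rounds in expectation, it attains $N^{-4/7}$ if the Hessian is Lipschitz and $N^{-3/5}$ if the third derivative is Lipschitz. The bounds have no logarithmic factors and extend, with an additional term, to heterogeneous data. Among dimension-free bounds with one query point per round, these three rates cannot be improved even with exact gradients and ideal links. The third-order result also removes the logarithmic gap in the randomized first-order complexity of centralized optimization, which is therefore $\Theta(\varepsilon^{-5/3})$.
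\end{abstract}

\section{Introduction}

In federated edge learning (FEEL), edge devices (EDs) train a common model with an edge server (ES) and keep their data. Over-the-air computation shortens the uplink by letting the channel add the EDs' signals, but coherent addition needs channel state information (CSI). \c{S}ahin, Everette, and Hoque \cite{source} avoid CSI by sending the votes of signSGD \cite{bernstein} with pulse-position modulation (PPM) and deciding the majority vote (MV) with an energy detector. Their main theorem bounds the $\ell_1$ norm of the gradient by $O(N^{-1/2})$ after $N$ rounds with batches of size proportional to $N$. We ask how fast one can learn over the same link.

Several non-coherent schemes have appeared since then. In \cite{sahin}, the MV is extended to absentee EDs and imperfect power control. In \cite{michelusi,ncairfl,ncairfl2,reed}, real values are encoded in the transmitted energy. For non-convex losses, fixed batches, and heterogeneous data, \cite{ncairfl,ncairfl2} bound the squared gradient norm by $O(N^{-1/2})$, and hence the norm by $O(N^{-1/4})$. We are not aware of a non-convex guarantee for a non-coherent link that goes beyond these unaccelerated rates.

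Without a channel, higher-order smoothness is known to help. With a Lipschitz Hessian, $O(\varepsilon^{-7/4})$ exact gradients give a gradient norm of $\varepsilon$ \cite{lilin}. For noise of variance $\sigma^2$, the bound $O(\varepsilon^{-7/4}+\sigma^2\varepsilon^{-7/2})$ is proved in \cite{patitucci}, building on \cite{cmo}. With a Lipschitz third derivative, the best bound known to us for exact oracles is $O(\varepsilon^{-5/3}\log(1/\varepsilon))$, and it uses function values \cite{guilty,xiong}. For noisy gradients, \cite{he} gives $O(\varepsilon^{-10/3})$ up to logarithms, without an accelerated noise-free term. Lower bounds of orders $\varepsilon^{-7/4}$ and $\varepsilon^{-5/3}$ were recently proved for deterministic methods \cite{zhou} and for randomized methods \cite{zss,zhang2,zhang3}. As noted in \cite{zss,zhang3}, a logarithmic gap remains in the third-order case.

In this paper, we obtain the rates $N^{-4/7}$ and $N^{-3/5}$ over the link of \cite{source}, and we close that gap for randomized methods. The proof has two main parts. The first shows that noisy one-bit votes can carry unbounded gradients accurately enough for a momentum method, at a constant amortized cost. The second is a sequence of randomized correction steps, which we call a ladder. Its moments are chosen so that the expected loss after each step imitates a Newton model. Deeper corrections are tried with geometrically decreasing probability, so the ladder needs neither function values nor a logarithmic overhead.

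Several tools are borrowed. We use signs of randomly rotated vectors \cite{drive}, an adjustable quantizer range \cite{zoom}, and error feedback \cite{stich}, which was applied to non-coherent links in \cite{ncairfl}. Momentum with exponentially distributed step lengths comes from \cite{even,zhangcutkosky}, and it was shown to give the exponent $7/4$ in \cite{hermant}. Taylor terms are cancelled with a random sign in \cite{yu} and by extrapolation in \cite{he}.

{\em Notation:} $|\cdot|$ is the Euclidean norm or the induced operator norm, and $\avg$ is an arithmetic mean. The function $\sign$ acts entrywise, with $\sign(0)=1$. The letter $C$ denotes an absolute constant that may change between occurrences.

\section{System Model}

\subsection{Distributed Training with Votes}

There are $K$ EDs and a loss $F:\R^q\to\R$. In one round, the $k$th ED may compute one stochastic gradient $\tilde g_k$, from a batch of size $\nb$, at a point common to all EDs. It then casts a vector of votes $b_k\in\{\pm1\}^q$. The ES detects $v\in\{\pm1\}^q$ and broadcasts it without error. In \cite{source}, the votes are $b_k=\sign(\tilde g_k)$ and the model $w$ is replaced by $w-\eta v$. We allow other rules for both steps, and we let all parties share a random seed.

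\subsection{Signal Model}

Each vote activates one of two pulse positions, and $v_i$ indicates which position received more energy. Let $\xi$ be the effective signal-to-noise ratio defined in \cite[Theorem~1]{source}. We adopt the detection law used in the proof of that theorem. Given the past and the current votes, of which $K_i^+$ equal $1$ in coordinate $i$,
\[
\mathbb{P}[v_i=1]=\frac{K_i^++1/\xi}{K+2/\xi}.
\]
Equivalently, under the same conditioning,
\begin{equation}
\E v=\rho\avg_k b_k,\qquad \rho\triangleq\Big(1+\frac{2}{\xi K}\Big)^{-1}.
\label{eq:channel}
\end{equation}
This law is exact for independent exponential energies and is an approximation for a dispersive PPM waveform. It is the only property of the channel that we use. The coordinates of $v$ may be dependent.

\subsection{Performance Metric}

Let $g(w)$ be the gradient of $F$ with respect to $w$. We bound $\E\|g(\hat w)\|_1$ for the returned model $\hat w$ in terms of the expected number of rounds $N$. The metric of \cite{source} is the case where $\hat w$ is a uniformly chosen iterate.

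Our scheme works in the coordinates $x_i=\sqrt{\omega_i}\,w_i$, with positive weights $\omega_i$ that sum to one. From now on, $\nabla$ and all gradient estimates refer to these coordinates, except in Assumptions~\ref{as:smooth}--\ref{as:sym}. By the Cauchy--Schwarz inequality,
\begin{equation}
\|g(w)\|_1\le|\nabla F(x)|.
\label{eq:norms}
\end{equation}

\section{Accelerated Training with Votes in Fading Channel}

The scheme has real parameters $D\ge B>0$ and integer parameters $T,I\ge1$, which are chosen in \eqref{eq:param}. It also depends on the order of smoothness $p\in\{1,2,3\}$ and on the Lipschitz constants $L$ of $\nabla F$ and $H_p$ of $\nabla^pF$. We set $m=\lceil24/\rho^2\rceil$ and $\theta=160D$.

\subsection{Edge Devices - Transmitter}

\subsubsection{Local estimate}
To estimate $\nabla F$ at a point, an ED spends $3m$ rounds computing three averages of $m$ batch gradients each, and takes their coordinatewise median. The votes in these rounds are ignored.

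We call a function {\em admissible} if it has the form
\[
\Phi(x)=\sum_i\mu_iF(z_i+\beta_ix)+\phi(x),
\]
where the sum is finite, all ingredients other than $F$ are known to everyone, $\mu_i\ge0$, $\sum_i\mu_i|\beta_i|\le1$, and at most six $\beta_i$ are non-zero. The $k$th ED estimates $\nabla\Phi(x)$ by inserting fresh medians in the formula for $\nabla\Phi(x)$. The result, denoted by $X_k$, takes at most $18m$ rounds.

\subsubsection{Transfer}
Each ED keeps a memory $e_k$ and forms $u_k=e_k+X_k$. A {\em transfer} consists of three steps.
\begin{enumerate}
\item For $j=0,1,\dots$, the $k$th ED votes $1$ if $|u_k|\le2^j\theta$, and $-1$ otherwise, for $(j+1)m$ rounds. The search stops at the first level $j_{\rm s}$ at which the outputs $v_1$ of these rounds have a positive sum. Set $S=2^{j_{\rm s}+1}\theta$.
\item The $k$th ED projects $u_k$ onto the centered ball of radius $S$. It calls the result $\hat u_k$ and replaces $e_k$ with $u_k-\hat u_k$.
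\item In each of $m$ further rounds, a fresh uniformly distributed orthogonal matrix $O$ is drawn from the seed. The $k$th ED votes $b_k=\chi_k\sign(O\hat u_k)$, where $\chi_k\in\{\pm1\}$ is drawn independently with mean $|\hat u_k|/S$.
\end{enumerate}

\subsection{Edge Server - Receiver}

Let $\kappa$ be the expected $\ell_1$ norm of a uniformly distributed unit vector in $\R^q$. The ES decodes a transfer as
\[
Y=\frac{S}{\rho\kappa}\avg O^{\rm T}v,
\]
where the average is over the last $m$ rounds. Everything below is a function of the broadcast bits and the seed, so the EDs can reproduce it.

\subsubsection{Episode}
Let $\Phi$ be admissible with an $\ell$-Lipschitz gradient. An {\em episode} starts from a point $x_0$, with zero memories and with $d_0=0$. For $t=0,\dots,T-1$, it computes
\begin{equation}
y_t=x_t+\tau_td_t,\qquad x_{t+1}=y_t-\eta\hat G_t,\qquad d_{t+1}=\Big(1-\frac1T\Big)(d_t-\eta\hat G_t).
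\label{eq:episode}
\end{equation}
Here $\eta=1/(16\ell)$, and the $\tau_t$ are independent exponential variables with mean one. The vector $\hat G_t$ is the average of $M=\lceil24C_1D^2/B^2\rceil$ decoded transfers of fresh estimates of $\nabla\Phi(y_t)$.

The episode returns the mean $\bar y=\avg_ty_t$ and an exit point $x^+$. With probability $\kappa_0$, independently of everything else, $x^+$ is a uniformly chosen $y_t$. Otherwise, $x^+=x_T$. The absolute constants $C_1\ge1$ and $\kappa_0$ come from Lemmas~\ref{lem:transfer} and~\ref{lem:episode}.

For $p\le2$, the scheme runs $I$ episodes with $\Phi=F$ and $\ell=L$. The first starts at the initial model, and each later one starts at the preceding exit point. The output is the mean $\bar y$ of a uniformly chosen episode.

\subsubsection{Ladder}
For $p=3$, we first rescale $x$ and $F$ so that $L=H_3=1$. Let $c\le1/20$ and $A\ge1$ be absolute constants, to be fixed in the proof. For each level $j\ge0$, we define a law of $(\alpha,\beta)\in\R^2$ with one {\em marked} outcome of probability $c$. Any mass not listed is placed, unmarked, at the origin.

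At level $0$, the law has mass $2/3$ at $(0,1/2)$, mass $1/12$ at $(0,-1)$, and the marked mass $c$ at $(0,0)$. Thus
\begin{equation}
\E\beta=\E\beta^2=\tfrac14,\qquad\E\beta^3=0.
\label{eq:mom0}
\end{equation}
At level $j\ge1$, put $\lambda=c^{j-1}$, $\Lambda=(1+2c)/(4c^2\lambda)$, and $\mu=\lambda/(8\Lambda^3)$. The law is the sum of the following masses:
\begin{itemize}
\item the marked mass $c$ at $(\lambda,0)$, mass $2c$ at $(-\lambda,0)$, and mass $8c$ at $(\lambda/2,0)$;
\item mass $\mu/c$ at each of $(\pm\Lambda,\Lambda)$, and mass $2\mu/c$ at $(0,-\Lambda)$;
\item mass $\mu$ at each of $(\Lambda,\pm\Lambda)$, and mass $2\mu$ at $(-\Lambda,0)$;
\item equal masses at $(0,\pm1)$, chosen so that $\E\beta^2=1/4$.
\end{itemize}
The second and third groups together contribute $c\lambda^2$ to $\E\alpha^2$, at most $2c\lambda^2$ to $\E\beta^2$, and at most $2c$ to the total mass. The listed masses therefore sum to at most $13c+1/4<1$. Direct calculation gives
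\begin{equation}
\begin{gathered}
\E\beta=\E\alpha\beta=\E\alpha^3=\E\beta^3=0,\qquad \E\alpha=3c\lambda,\qquad\E\alpha^2=6c\lambda^2,\\
\E\beta^2=\frac14,\qquad\E\alpha\beta^2=\frac\lambda4,\qquad\E\alpha^2\beta=\frac{\lambda}{4c},\qquad\E(\alpha^4+\beta^4)\le2c^{-3}.
\end{gathered}
\label{eq:mom}
\end{equation}

Let $h(s)=s^4/(1+s^2)$, and let $J\ge1$ be the least integer with $c^J\le T^{-3}$. A {\em ladder} starts from an anchor $z$, with $z_{-1}=z_0=z$ and $\bar y_{-1}=0$. At level $j=0,1,\dots$, it runs an episode from the origin, with $\ell=4A$, on
\begin{equation}
\Phi_j(x)=\Psi_j(x)+Ah(|x|),\qquad\Psi_j(x)=\E_{\alpha,\beta}F(z_{j-1}+\alpha\bar y_{j-1}+\beta x).
\label{eq:model}
\end{equation}
The episode returns $\bar y_j$ and $x_j^+$, and we set $z_{j+1}=z_j+c^j\bar y_j$. Next, $(\alpha,\beta)$ is drawn independently from the law of level $j$, which gives the point
\begin{equation}
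z_{j-1}+\alpha\bar y_{j-1}+\beta x_j^+.
\label{eq:jump}
\end{equation}
For the marked outcome, this point is $z_j$, and the ladder goes on to level $j+1$ if $j<J$. In all other cases, the ladder ends and \eqref{eq:jump} becomes the new anchor.

The scheme runs $I$ ladders in succession from the initial model. It then picks one of their $I$ starting anchors uniformly, runs levels $0,\dots,J-1$ afresh from it without random termination, and outputs $z_J$.

\subsection{Why Is It Faster without CSI?}

Assumptions~\ref{as:lower}--\ref{as:sym} are implied by those of \cite{source}, where $\bm\zeta=\mathbf 0$ and the noise is also unimodal.

\begin{assumption}[Finite gap]\label{as:lower}\rm
The initial model satisfies $F(w^{(0)})-\inf F\le\Delta$.
\end{assumption}

\begin{assumption}[Smoothness]\label{as:smooth}\rm
There is a non-zero vector $\mathbf L\ge0$ such that, for all $w$ and $w'$,
\[
|F(w')-F(w)-\ip{g(w)}{w'-w}|\le\frac12\sum_iL_i(w_i'-w_i)^2.
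\]
\end{assumption}

\begin{assumption}[Noise and heterogeneity]\label{as:noise}\rm
Batches are drawn independently. At every $w$, the means $g_k=\E\tilde g_k$ satisfy $\avg_kg_k=g$ and $|g_{k,i}-g_i|\le\zeta_i$. Moreover, $\E(\tilde g_{k,i}-g_{k,i})^2\le\sigma_i^2/\nb$.
\end{assumption}

\begin{assumption}[Symmetry]\label{as:sym}\rm
Each $\tilde g_{k,i}$ is distributed symmetrically about its mean.
\end{assumption}

Reading $0/0$ as $1/q$, we choose
\[
\omega_i=\frac14\Big(\frac1q+\frac{L_i}{\|\mathbf L\|_1}+\frac{\sigma_i}{\|\bm\sigma\|_1}+\frac{\zeta_i}{\|\bm\zeta\|_1}\Big),\qquad L=4\|\mathbf L\|_1,\quad\sigma=2\|\bm\sigma\|_1,\quad\zeta=2\|\bm\zeta\|_1.
\]
Then $\sum_i\sigma_i^2/\omega_i\le\sigma^2$ and $\sum_i\zeta_i^2/\omega_i\le\zeta^2$. The right side in Assumption~\ref{as:smooth} is at most $L|x'-x|^2/2$. This two-sided bound is a standard characterization of an $L$-Lipschitz gradient.

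\begin{assumption}[Smoothness of order $p$]\label{as:high}\rm
The derivative $\nabla^pF$ is $H_p$-Lipschitz, where $H_p>0$. For $p=1$, we take $H_1=L$, and nothing new is assumed.
\end{assumption}

For a target accuracy $\varepsilon$, we set
\begin{equation}
\delta=\Big(\frac{\varepsilon}{H_p}\Big)^{1/p},\quad T=\Big\lceil\sqrt{L\delta/\varepsilon}\,\Big\rceil,\quad I=\Big\lceil\frac{\Delta}{\varepsilon\delta}\Big\rceil,\quad B=\varepsilon\sqrt T,\quad D=B+\zeta+\frac{2\sigma}{\sqrt{m\nb}}.
\label{eq:param}
\end{equation}

\begin{theorem}\label{th:main}\rm
Let $p\in\{1,2,3\}$, and let \eqref{eq:channel} and Assumptions~\ref{as:lower}--\ref{as:high} hold. Define
\begin{equation}
\varepsilon_N=\bigg(\frac{\Delta L^{1/2}H_p^{1/(2p)}}{\rho^2N}\bigg)^{\frac{2p}{3p+1}}+\bigg(\frac{\Delta H_p^{1/p}}{N}\Big(\frac{\sigma^2}{\nb}+\frac{\zeta^2}{\rho^2}\Big)\bigg)^{\frac{p}{3p+1}}.
\label{eq:rate}
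\end{equation}
There are absolute constants $C_0$ and $C$, and a number $\varepsilon_0>0$ that depends only on $\Delta$, $L$, and $H_p$, with the following property. If $\varepsilon=C_0\varepsilon_N\le\varepsilon_0$, the scheme uses at most $N$ rounds in expectation, and its output satisfies
\[
\E\|g(\hat w)\|_1\le C\varepsilon_N.
\]
In particular, for $\bm\zeta=\mathbf0$ and $\nb=N/\gamma$ with fixed $\gamma>0$, the rate is $O(N^{-1/2})$ for $p=1$, $O(N^{-4/7})$ for $p=2$, and $O(N^{-3/5})$ for $p=3$.
\end{theorem}

The proof rests on three lemmas, one each for transfers, episodes, and ladders.

\begin{lemma}\label{lem:transfer}\rm
Consider transfers $n=0,1,\dots$ that start from zero memories. Let $G_n$ be square integrable and determined before the vectors $X_{k,n}$ are drawn. Suppose that, given the past, $\E\avg_kX_{k,n}=G_n$ and $\E|X_{k,n}-G_n|^3\le D^3$ for all $k$. Let $\bar e_n$ be the mean memory before transfer $n$, and let $R_n$ be the number of rounds in that transfer. Then
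\[
Y_n=G_n+\nu_n+\bar e_n-\bar e_{n+1},
\]
where $\nu_n$ has mean zero given the past. For an absolute constant $C_1$ and every $n_0$,
\begin{equation}
\sum_{n<n_0}\E\Big(|\nu_n|^2+|\bar e_{n+1}|^2+\frac{D^2R_n}{m}\Big)\le C_1\sum_{n<n_0}(\E|G_n|^2+D^2).
\label{eq:transfer}
\end{equation}
\end{lemma}

\begin{IEEEproof}
{\em The range.} Condition on the vectors $u_k$ of transfer $n$, and put $U_n=\avg_k|u_k|^2$. If at least $3K/4$ EDs agree at level $j$, then \eqref{eq:channel} and Hoeffding's inequality show that the decision contradicts them with probability at most
\[
\exp(-(j+1)m\rho^2/8)\le \exp(-3(j+1)).
\]
Call ED $l$ {\em good} if $|u_l|\le S/2$, and let $\mathcal G$ be the event that at least $K/4$ EDs are good. A union bound over the levels gives $\mathbb P[\mathcal G]\ge3/4$.

Let $j_*\ge0$ be the first level with $4^{j_*}\theta^2\ge4U_n$. From that level on, at least $3K/4$ EDs vote $1$. Hence
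\[
\E4^{j_{\rm s}}\le4^{j_*}+\sum_{j\ge j_*}4^{j+1}\exp(-3(j+1))\le4^{j_*}+1.
\]
Also, $R_n=m(j_{\rm s}+1)(j_{\rm s}+2)/2+m\le2m4^{j_{\rm s}}$. It follows that
\begin{equation}
\E(S^2+D^2R_n/m)\le C(D^2+\E U_n).
\label{eq:range}
\end{equation}

{\em The decoder.} Rotational invariance gives $\E[O^{\rm T}\sign(Ou)]=\kappa u/|u|$ for $u\ne0$. A coordinate of a uniform unit vector has second moment $1/q$ and fourth moment at most $3/q^2$. H\"older's inequality therefore gives $\kappa\ge\sqrt{q/3}$. Consequently, given $S$ and the $u_k$, we have $\E Y_n=\avg_k\hat u_k$ and
\[
\E|Y_n-\avg_k\hat u_k|^2\le\frac{S^2q}{m\rho^2\kappa^2}\le S^2.
\]
Since $\avg_k\hat u_k=\avg_kX_{k,n}+\bar e_n-\bar e_{n+1}$, the stated decomposition holds with
\begin{equation}
\nu_n=(\avg_kX_{k,n}-G_n)+(Y_n-\avg_k\hat u_k),\qquad\E|\nu_n|^2\le D^2+\E S^2.
\label{eq:nu}
\end{equation}

{\em Differences between the memories.} At transfer $n$, write $e_k$ and $e_k'$ for the old and new memories. Let
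\[
V_n=\avg_{k,l}|e_k-e_l|^3,\qquad W_n=\avg_{k,l}|u_k-u_l|^2,\qquad W_{-1}=0.
\]
The identity minus the projection onto a ball is non-expansive, so $|e_k'-e_l'|\le|u_k-u_l|$. In particular, all $\E V_n$ are finite. If $l$ is good, then $e_l'=0$ and
\begin{equation}
|e_k'-e_l'|=(|u_k|-S)_+\le(|u_k-u_l|-\theta)_+.
\label{eq:good}
\end{equation}
We have $(s-\theta)_+^3\le s^3-\theta s^2+\theta^3$ for $s\ge0$. We also have $\avg_k|u_k-u_l|^2\ge W_n/2$ for every $l$. Thus
\[
V_{n+1}\le\avg_{k,l}|u_k-u_l|^3-\frac{\theta}{8}W_n\mathbf 1_{\mathcal G}+\theta^3.
\]
Given the past, Minkowski's inequality bounds $\E|u_k-u_l|^3$ by $(|e_k-e_l|+2D)^3$. Using $(s+2D)^3\le s^3+9Ds^2+20D^3$ and $\theta=160D$, we get
\[
\E V_{n+1}\le\E V_n+9D\,\E W_{n-1}-10D\,\E W_n+CD^3.
\]
Summation gives $\sum_{n<n_0}\E W_n\le Cn_0D^2$.

{\em Size of the memories.} Let $Q_n=\avg_k|e_k|^2$. We always have $Q_{n+1}\le U_n$. On $\mathcal G$, averaging the square of \eqref{eq:good} over all $k$ and all good $l$ gives $Q_{n+1}\le4W_n$. Hence
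\[
\E Q_{n+1}\le4\E W_n+\tfrac14\E U_n,\qquad\E U_n\le2\E Q_n+2(\E|G_n|^2+D^2).
\]
Since $Q_0=0$, these inequalities imply
\[
\sum_{n<n_0}\E(Q_{n+1}+U_n)\le C\sum_{n<n_0}(\E|G_n|^2+D^2).
\]
Together with $|\bar e_{n+1}|^2\le Q_{n+1}$, \eqref{eq:range}, and \eqref{eq:nu}, this proves \eqref{eq:transfer}.
\end{IEEEproof}

\begin{lemma}\label{lem:episode}\rm
There is an absolute constant $\kappa_0\in(0,1)$ for which the following holds. For an episode from a fixed point $x_0$, define
\[
P=\Phi(x_0)-\E\Phi(x^+)+TB^2/\ell,\qquad\Gamma=|\avg_t\nabla\Phi(y_t)|.
\]
Then $P\ge0$, and
\begin{equation}
\E\Gamma^2\le\frac{C\ell P}{T^2},\qquad\max_t\E|y_t-x_0|^2\le\frac{CT^2P}{\ell}.
\label{eq:epbounds}
\end{equation}
The expected number of rounds is at most $Cm(\ell P+TD^2)/B^2$.
\end{lemma}

\begin{IEEEproof}
{\em The estimates.} Let $\iota_1,\iota_2,\iota_3$ be the errors, relative to the local mean, of the three averages in one coordinate. They are independent and symmetric, so their median has mean zero. At least two of them are as large as the median in absolute value. The fourth moment of the median is therefore at most
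\[
\E(\iota_1^2\iota_2^2+\iota_1^2\iota_3^2+\iota_2^2\iota_3^2)\le3\Big(\frac{\sigma_i^2}{\omega_im\nb}\Big)^2.
\]
By Minkowski's inequality, the error of the median vector has $L^4$ norm at most $2\sigma/\sqrt{m\nb}$. Each local mean is within $\zeta$ of $\nabla F$, and the local means average to $\nabla F$. Admissibility now shows that the hypotheses on $X_k$ in Lemma~\ref{lem:transfer} hold. By induction on $t$, that lemma and the Lipschitz bound also show that all second moments below are finite.

Write $G_t=\nabla\Phi(y_t)$ and $f_t=\bar e_{tM}/M$. Let $\bar\nu_t$ be the mean of the $M$ noise terms in iteration $t$. These terms are martingale differences. Hence, by \eqref{eq:transfer} and the choice of $M$, for every $t_0\le T$,
\begin{equation}
\hat G_t=G_t+\bar\nu_t+f_t-f_{t+1},\qquad\sum_{t<t_0}\E(|\bar\nu_t|^2+|f_{t+1}|^2)\le\frac1{24}\sum_{t<t_0}(\E|G_t|^2+B^2).
\label{eq:oracle}
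\end{equation}
Here $f_0=0$, and $\bar\nu_t$ has mean zero given the past and $\tau_t$.

{\em The energy.} Put $\pi_t=d_t-\eta f_t$ and $a_t=\pi_t-\eta(G_t+\bar\nu_t)$. Then
\begin{equation}
d_{t+1}=\Big(1-\frac1T\Big)(a_t+\eta f_{t+1}),\qquad\pi_{t+1}=\Big(1-\frac1T\Big)a_t-\frac\eta Tf_{t+1}.
\label{eq:virtual}
\end{equation}
Integration by parts in $\tau_t$, smoothness, and convexity of $|\cdot|^2$ give, respectively,
\begin{align*}
\E[\Phi(y_t)-\Phi(x_t)]&=\E\ip{G_t}{d_t}=\E\ip{G_t}{\pi_t+\eta f_t},\\
\E[\Phi(x_{t+1})-\Phi(y_t)]&\le-\eta\E\ip{G_t}{G_t+f_t-f_{t+1}}+\frac{\eta}{32}\E|\hat G_t|^2,\\
\E\Big[|\pi_{t+1}|^2-|\pi_t|^2+\frac{|a_t|^2}T\Big]&\le-2\eta\E\ip{G_t}{\pi_t}+\eta^2\E(|G_t|^2+|\bar\nu_t|^2+|f_{t+1}|^2).
\end{align*}
Add the first two relations to the third divided by $2\eta$. Then use $\ip{G_t}{f_{t+1}}\le|G_t|^2/8+2|f_{t+1}|^2$ and $|\hat G_t|^2\le4(|G_t|^2+|\bar\nu_t|^2+|f_t|^2+|f_{t+1}|^2)$. The sum of the right sides over $t<t_0$ is at most
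\[
\eta\sum_{t<t_0}\E\big(-\tfrac14|G_t|^2+3|\bar\nu_t|^2+3|f_{t+1}|^2\big).
\]
By \eqref{eq:oracle}, we obtain
\begin{equation}
\E\Phi(x_{t_0})+\frac{\E|\pi_{t_0}|^2}{2\eta}+\sum_{t<t_0}\E\Big(\frac{|a_t|^2}{2\eta T}+\frac\eta8|G_t|^2\Big)\le\Phi(x_0)+\frac{\eta t_0B^2}{8}.
\label{eq:energy}
\end{equation}

{\em Consequences.} Let $P'=\Phi(x_0)-\E\Phi(x_T)+\eta TB^2/4$. By \eqref{eq:oracle}--\eqref{eq:energy}, we have $P'\ge\eta TB^2/8$ and
\begin{equation}
\sum_{t<T}\E(|G_t|^2+|\bar\nu_t|^2+|f_{t+1}|^2+|\hat G_t|^2)\le\frac{CP'}{\eta},\qquad\E|\pi_T|^2+\avg_t\E(|a_t|^2+|d_t|^2)\le C\eta P'.
\label{eq:sums}
\end{equation}
Summing the recursions gives
\[
\eta\sum_{t<T}G_t=-\pi_T-\eta\sum_{t<T}\bar\nu_t-\avg_t(a_t+\eta f_{t+1}),\qquad y_t-x_0=\sum_{t'\le t}\tau_{t'}d_{t'}-\eta\sum_{t'<t}\hat G_{t'}.
\]
Orthogonality of the $\bar\nu_t$, the Cauchy--Schwarz inequality, and \eqref{eq:sums} now yield \eqref{eq:epbounds} with $P'$ in place of $P$.

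A transfer and its local estimate take at most $18m+R_n\le10R_n$ rounds. By \eqref{eq:transfer}, the expected total is at most
\[
\frac{CmM}{D^2}\sum_{t<T}(\E|G_t|^2+D^2)\le\frac{Cm(\ell P'+TD^2)}{B^2}.
\]

It remains to compare $P'$ with $P$. From $\E\Phi(y_t)=\E\Phi(x_t)+\E\ip{G_t}{d_t}$, \eqref{eq:energy}, and \eqref{eq:sums}, we get $\avg_t\E\Phi(y_t)\le\Phi(x_0)+C_2P'$ for an absolute constant $C_2$. With $\kappa_0=1/(2C_2+2)$, it follows that $P\ge(1-\kappa_0)P'-\kappa_0C_2P'=P'/2$.
\end{IEEEproof}

We now turn to the ladder, where $L=H_3=1$. Let $\psi(s)=s^3/(1+s^2)$, so that $h(s)=s\psi(s)$ and $\psi$ is increasing. For $s,s'\ge0$, elementary calculation gives
\begin{equation}
0\le h''\le3,\quad0\le h'\le4\psi,\quad\psi\le h^{3/4},\quad\min(s^4,s^2)\le2h(s),\quad\psi(s')s\le h(s')+h(s).
\label{eq:h}
\end{equation}
In particular, $h(|x|)$ is convex and has a $3$-Lipschitz gradient. Each $\Phi_j$ is therefore admissible with a $4A$-Lipschitz gradient. For the analysis only, we define the gradients predicted by linearization,
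\[
r_0=0,\qquad r_{j+1}=\nabla F(z_j)+c^j\nabla^2F(z_j)\bar y_j.
\]

\begin{lemma}\label{lem:taylor}\rm
There is a number $A_0$, depending only on $c$, such that for all $j\ge0$ and all $x$,
\begin{align}
\Big|\nabla\Psi_j(x)-\frac{\nabla F(z_j)+c^j\nabla^2F(z_j)x-r_j}{4c^j}\Big|&\le A_0\big(\psi(|x|)+\psi(|\bar y_{j-1}|)\big),\label{eq:t1}\\
\big|\Psi_j(0)-F(z_{j-1})-3c^j\ip{r_j}{\bar y_{j-1}}\big|&\le A_0h(|\bar y_{j-1}|).\label{eq:t2}
\end{align}
\end{lemma}

\begin{IEEEproof}
With all points held fixed, the expressions inside the norms on the left are linear in $F$. We first check that they vanish when $F$ is a polynomial of degree at most three. For $j=0$, this follows from \eqref{eq:mom0}. For $j\ge1$, write $y=\bar y_{j-1}$ and evaluate derivatives at $z_{j-1}$ unless shown otherwise. By \eqref{eq:mom},
\[
\nabla\Psi_j(x)=\frac14\nabla^2F\,x+\frac\lambda4\nabla^3F[y,x]+\frac{\lambda}{8c}\nabla^3F[y,y],\qquad\Psi_j(0)-F(z_{j-1})=3c\lambda\ip{\nabla F+\lambda\nabla^2F\,y}{y}.
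\]
The claim follows because $c^j=c\lambda$, $r_j=\nabla F+\lambda\nabla^2F\,y$, and
\[
\nabla F(z_j)-r_j=\frac{\lambda^2}2\nabla^3F[y,y],\qquad\nabla^2F(z_j)x=\nabla^2F\,x+\lambda\nabla^3F[y,x].
\]

For general $F$, we may therefore subtract its Taylor polynomial at $z_{j-1}$ of degree three or of degree one. For $i=0,1,2$, the $i$th derivative of the remainder at $z_{j-1}+u$ has norm at most $|u|^{4-i}$ in the first case and $|u|^{2-i}$ in the second.

Put $s=\max(|x|,|\bar y_{j-1}|)$. The fourth moments of $(\alpha,\beta)$ are bounded in terms of $c$ alone, and $c^{-j}|z_j-z_{j-1}|\le s/c$. Thus, up to a factor that depends only on $c$, the left side of \eqref{eq:t1} is at most $s^3$ by the first choice and at most $s$ by the second. In the same way, the left side of \eqref{eq:t2} is at most such a factor times $\min(|\bar y_{j-1}|^4,|\bar y_{j-1}|^2)$. The lemma follows from \eqref{eq:h}.
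\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:main}]
Choose $\varepsilon_0$ so that every $\varepsilon\le\varepsilon_0$ satisfies $\varepsilon\le L\delta$, $\varepsilon\delta\le\Delta$, and, if $p=3$, $T^3\le I$. The last condition can be met because $T^3$ grows as $\varepsilon^{-1}$ and $I$ grows as $\varepsilon^{-4/3}$. Then $L\varepsilon\delta\le TB^2\le4L\varepsilon\delta$. We show that the output $\hat x$ satisfies
\begin{equation}
\E|\nabla F(\hat x)|\le C\varepsilon,\qquad\E[\text{number of rounds}]\le\frac{CmITD^2}{B^2}.
\label{eq:goal}
\end{equation}
By \eqref{eq:param}, the last expression is at most
\[
C\,\frac{\Delta L^{1/2}H_p^{1/(2p)}}{\rho^2\,\varepsilon^{(3p+1)/(2p)}}+C\,\frac{\Delta H_p^{1/p}}{\varepsilon^{(3p+1)/p}}\Big(\frac{\sigma^2}{\nb}+\frac{\zeta^2}{\rho^2}\Big).
\]
This is at most $N$ for $\varepsilon=C_0\varepsilon_N$ and a large enough $C_0$. Hence \eqref{eq:goal} and \eqref{eq:norms} prove the theorem.

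Below, Lemma~\ref{lem:episode} is applied conditionally on the past of each episode. All expectations are finite, by induction over the episodes. Indeed, the objectives are bounded below by $\inf F$ and grow at most quadratically, so \eqref{eq:epbounds} preserves square integrability.

{\em The cases $p=1,2$.} The values of $P$ telescope over the $I$ episodes. For a uniformly chosen episode,
\[
\E P\le\Delta/I+TB^2/L\le5\varepsilon\delta.
\]
Lemma~\ref{lem:episode} gives the round bound in \eqref{eq:goal}, as well as $\E\Gamma\le C\varepsilon$ and
\[
\E\avg_t|y_t-\bar y|^2\le\E\avg_t|y_t-x_0|^2\le C\delta^2.
\]
Expansion around $\bar y$ gives $|\nabla F(\bar y)|\le\Gamma+H_p\avg_t|y_t-\bar y|^p$, since the linear terms average to zero when $p=2$. Therefore $\E|\nabla F(\bar y)|\le C\varepsilon+CH_p\delta^p\le C\varepsilon$.

{\em The case $p=3$.} The rescaling replaces $F$ by $H_3L^{-2}F(\sqrt{L/H_3}\,x)$. It leaves $T$, $I$, $D/B$, and the form of \eqref{eq:goal} unchanged. After it,
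\[
T^{-3}\le\varepsilon\le8T^{-3},\qquad T^{-4}\le TB^2\le64T^{-4},\qquad\Delta/I\le16T^{-4}.
\]

Fix an anchor $z$, and imagine that all levels $0,\dots,J$ are run. The actual ladder reaches level $j$ with probability $c^j$, independently of these episodes. Let $P_j$, $\Gamma_j$, and $y_{j,t}$ belong to level $j$, and define
\[
Z_j=\E\Big[P_j+\frac{T^2\Gamma_j^2}{A}+A\avg_th(|y_{j,t}|)\Big]+AT^{-4},\qquad Z_{-1}=0.
\]
By convexity, $A\,\E h(|\bar y_j|)\le Z_j$. Until $c$ and $A$ are fixed, the constants $C$ do not depend on them.

{\em Step 1: the predicted gradients.} Average \eqref{eq:t1} over $x=y_{j,t}$, and use \eqref{eq:model} and $h'\le4\psi$. For $A\ge A_0$, this gives
\begin{equation}
|r_{j+1}-r_j|\le4c^j\Big(\Gamma_j+5A\avg_t\psi(|y_{j,t}|)+A\psi(|\bar y_{j-1}|)\Big).
\label{eq:resid}
\end{equation}
For $s\ge0$, we have $s^2/T^2\le\min(s^4,s^2)+T^{-4}$. Hence
\[
\Gamma_is\le\frac{T^2\Gamma_i^2}{A}+\frac{As^2}{T^2}\le\frac{T^2\Gamma_i^2}{A}+2Ah(s)+AT^{-4}.
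\]
Combine this with the last inequality in \eqref{eq:h}, taking $s=|\bar y_{j-1}|$. For $i<j$, we obtain
\[
\E\big[|r_{i+1}-r_i|\,|\bar y_{j-1}|\big]\le Cc^i(Z_i+Z_{i-1}+Z_{j-1}).
\]
Since $r_0=0$, summation over $i$ yields
\begin{equation}
\E\big[|r_j|\,|\bar y_{j-1}|\big]\le C\sum_{i<j}Z_i.
\label{eq:cross}
\end{equation}

{\em Step 2: descent.} Level $j$ moves from $z_{j-1}$ to the point \eqref{eq:jump}, where the loss has mean $\Psi_j(x_j^+)$ over $(\alpha,\beta)$. We split the decrease as
\[
F(z_{j-1})-\Psi_j(x_j^+)=\big[F(z_{j-1})-\Psi_j(0)\big]+\big[\Phi_j(0)-\Phi_j(x_j^+)+Ah(|x_j^+|)\big].
\]
By \eqref{eq:t2} and \eqref{eq:cross}, the first bracket has expectation at least
\[
-Cc^j\sum_{i<j}Z_i-\frac{A_0}{A}Z_{j-1}.
\]
Lemma~\ref{lem:episode} gives $\E[T^2\Gamma_j^2/A]\le C\,\E P_j$. The rule for the exit point gives $\E h(|x_j^+|)\ge\kappa_0\E\avg_th(|y_{j,t}|)$. The second bracket therefore has expectation at least $\kappa_1Z_j-CAT^{-4}$, where $\kappa_1>0$ is independent of $c$ and $A$.

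The moves of a ladder telescope. Weighting level $j$ by $c^j$, we find that the new anchor $z'$ satisfies
\[
F(z)-\E F(z')\ge\Big(\kappa_1-Cc-\frac{A_0}{A}\Big)\sum_{j=0}^Jc^jZ_j-CAT^{-4}.
\]
We fix $c$ so that $Cc\le\kappa_1/4$, and then $A\ge\max(1,A_0)$ so that $A_0/A\le\kappa_1/4$. Both are now absolute constants. Sum the inequality over the $I$ ladders, and let $Z_j$ henceforth include the expectation over a uniformly chosen starting anchor. Then
\begin{equation}
\sum_{j=0}^Jc^jZ_j\le C(\Delta/I+T^{-4})\le CT^{-4}.
\label{eq:Z}
\end{equation}

{\em Step 3: the output.} The final run has the distribution used to define $Z_j$, and $Z_j\le Cc^{-j}T^{-4}$. By \eqref{eq:resid}, $\psi\le h^{3/4}$, and Jensen's inequality,
\[
\E|r_J|\le C\sum_{j<J}c^j\big(c^{-j/2}+c^{-3j/4}\big)T^{-3}\le CT^{-3}.
\]
Since $\nabla F$ is $1$-Lipschitz, $|\nabla F(z_J)-r_J|\le2c^{J-1}|\bar y_{J-1}|$. The definition of $J$ gives $cT^{-3}\le c^J\le T^{-3}$. Hence
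\[
\E|\bar y_{J-1}|^2\le1+2\E h(|\bar y_{J-1}|)\le1+Cc^{-J}T^{-4}\le C,
\]
and $\E|\nabla F(z_J)|\le CT^{-3}\le C\varepsilon$.

{\em Step 4: the rounds.} By Lemma~\ref{lem:episode}, the $I$ ladders and the final run take at most
\[
\frac{Cm}{B^2}\sum_{j=0}^J(Ic^j+1)(Z_j+TD^2)
\]
rounds in expectation. Because $T^3\le I$, we have $Ic^j\ge c$ for $j\le J$, so $Ic^j+1\le CIc^j$. By \eqref{eq:Z} and $T^{-4}\le TD^2$, the total is at most $CmITD^2/B^2$. This proves \eqref{eq:goal}.
\end{IEEEproof}

\subsection{Comparisons, Optimality, and Trade-offs}

\subsubsection{Comparison with the original MV}
For $\bm\zeta=\mathbf0$ and $\nb=N/\gamma$, the bound of \cite[Theorem~1]{source} is
\begin{equation}
\frac1{\sqrt N}\bigg(\frac{\sqrt{\|\mathbf L\|_1}}{\rho\sqrt\gamma}\Big(\Delta+\frac\gamma2\Big)+\frac{2\sqrt{2\gamma}}3\|\bm\sigma\|_1\bigg).
\label{eq:old}
\end{equation}
For $p=1$, \eqref{eq:rate} equals $N^{-1/2}\big(\sqrt{\Delta L}/\rho+(\gamma\Delta L\sigma^2)^{1/4}\big)$. By the inequality of arithmetic and geometric means, this is at most a constant times \eqref{eq:old}.

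The faster rates for $p=2,3$ cannot come from a sharper analysis of the original scheme. For $F(w)=w^2/2$, its consecutive gradients differ by the step size $\sqrt{\gamma/N}$, so their mean absolute value is $\Omega(N^{-1/2})$.

With fixed batches and heterogeneous data, Theorem~\ref{th:main} gives $N^{-1/4}$, $N^{-2/7}$, and $N^{-3/10}$ for $p=1,2,3$. The first of these is the order obtained in \cite{ncairfl,ncairfl2}.

\subsubsection{Ideal links}
The ladder also improves on the centralized bounds of \cite{guilty,xiong} and on the third-order case of \cite{he}.

\begin{corollary}\label{cor:central}\rm
Let $F$ have initial gap at most $\Delta$, an $L$-Lipschitz gradient, and an $H_3$-Lipschitz third derivative in the Euclidean norm. Suppose an oracle returns unbiased gradients with variance at most $\sigma^2$. For all $\varepsilon$ below a threshold that depends only on $\Delta$, $L$, and $H_3$, a randomized method finds $\hat x$ with $\E|\nabla F(\hat x)|\le\varepsilon$ using an expected number of oracle calls of at most
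\[
C\Delta\big(L^{1/2}H_3^{1/6}\varepsilon^{-5/3}+H_3^{1/3}\sigma^2\varepsilon^{-10/3}\big).
\]
It needs neither function values nor symmetric noise.
\end{corollary}

\begin{IEEEproof}
Form $\hat G_t$ directly from $1+\lceil24\sigma^2/B^2\rceil$ calls at each of the at most six points in $\nabla\Phi_j(y_t)$. Then \eqref{eq:oracle} holds with $f_t=0$, and the accuracy proof uses no other property of $\hat G_t$. The expected number of episodes is at most $I/(1-c)+J\le CI$. The expected number of calls is thus at most $CI(T+\sigma^2/\varepsilon^2)$. Finally, replace $\varepsilon$ with $\varepsilon/C$.
\end{IEEEproof}

\subsubsection{Optimality}
We use the following known lower bound. Fix $p\in\{1,2,3\}$ and positive bounds on the initial gap and on the Lipschitz constants of the first and $p$th derivatives. Consider a randomized method that queries exact values and gradients, and that finds a point of Euclidean gradient norm at most $\varepsilon$ with a sufficiently high constant probability. In the worst case over all dimensions and all such functions, it needs $\Omega(\varepsilon^{-(3p+1)/(2p)})$ queries as $\varepsilon\to0$. See \cite{lower1} for $p=1$ and \cite{zss,zhang2,zhang3} for $p=2,3$. With Corollary~\ref{cor:central} and Markov's inequality, the complexity for $p=3$ is $\Theta(\varepsilon^{-5/3})$.

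\begin{proposition}\rm
Fix $p\in\{1,2,3\}$, $\Delta$, $L$, and $H_p$. Consider any protocol that queries gradients at one common point per round and uses $N$ rounds in expectation. Its worst-case value of $\E\|g(\hat w)\|_1$, over all $q$ and all losses satisfying Assumptions~\ref{as:lower}--\ref{as:high}, is $\Omega(N^{-2p/(3p+1)})$. This holds even with ideal links and $\bm\sigma=\bm\zeta=\mathbf0$.
\end{proposition}

\begin{IEEEproof}
Let $f$ on $\R^d$ have gap at most $\Delta$, an $(L/4)$-Lipschitz gradient, and an $H_p$-Lipschitz $p$th derivative. Let $q=2^d$, and let the rows of $U\in\{\pm1\}^{q\times d}$ be all sign vectors. Put $F(w)=f(U^{\rm T}w/q)$.

The columns of $U/\sqrt q$ are orthonormal, so $F$ satisfies the assumptions with $L_i=L/(4q)$ and $\omega_i=1/q$. Khintchine's inequality gives $\|g\|_1=\|U\nabla f\|_1/q\ge|\nabla f|/\sqrt2$. The protocol can be simulated with one query to $\nabla f$ per round. If it guarantees $\E\|g(\hat w)\|_1\le\varepsilon$, Markov's inequality shows that it reaches $|\nabla f|=O(\varepsilon)$ within $O(N)$ queries, with any fixed probability below one. The cited bound completes the proof.
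\end{IEEEproof}

By \cite{zhang3}, the exponent $5/3$ in the lower bound persists under any finite higher order of smoothness. The same reduction then shows that such assumptions do not improve on $N^{-3/5}$.

\subsubsection{Trade-offs}
A round still carries $q$ PPM votes per ED in the uplink and $q$ bits in the downlink. Unlike the scheme of \cite{source}, ours needs memory at the EDs, shared random rotations, and knowledge of $\rho$ and of the constants in the assumptions. Its duration is also random. For any $\vartheta\in(0,1/2)$, Markov's inequality shows that it stops within $N/\vartheta$ rounds with $\|g(\hat w)\|_1\le C\varepsilon_N/\vartheta$, with probability at least $1-2\vartheta$. The absolute constants are large, and we make no claim about performance at practical values of $N$.

\section{Concluding Remarks}

An energy detector that outputs one noisy bit per parameter does not prevent acceleration. Over the non-coherent link of \cite{source}, and with the same batch size, the rate $N^{-1/2}$ improves to $N^{-4/7}$ under a Lipschitz Hessian and to $N^{-3/5}$ under a Lipschitz third derivative. These are the best dimension-free rates with one query point per round, even over ideal links. The lower bound concerns only the dependence on $N$ and does not cover local training steps. We have not shown that the dependence on $\rho$, on the gradient noise, or on the heterogeneity is optimal.

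\begin{thebibliography}{99}
\bibitem{source} A. \c{S}ahin, B. Everette, and S. S. M. Hoque, ``Over-the-air computation with DFT-spread OFDM for federated edge learning,'' arXiv:2112.13439, 2021.
\bibitem{bernstein} J. Bernstein, Y.-X. Wang, K. Azizzadenesheli, and A. Anandkumar, ``signSGD: Compressed optimisation for non-convex problems,'' in \emph{Proc. ICML}, 2018.
\bibitem{sahin} A. \c{S}ahin, ``Distributed learning over a wireless network with non-coherent majority vote computation,'' arXiv:2209.04692, 2022.
\bibitem{michelusi} N. Michelusi, ``Non-coherent over-the-air decentralized gradient descent,'' \emph{IEEE Trans. Signal Process.}, vol. 72, pp. 4618--4634, 2024.
\bibitem{ncairfl} H. Wen, N. Michelusi, O. Simeone, and H. Xing, ``NCAirFL: CSI-free over-the-air federated learning based on non-coherent detection,'' arXiv:2411.13000, 2024.
\bibitem{ncairfl2} H. Wen, N. Michelusi, O. Simeone, Y. Yang, and H. Xing, ``Non-coherent over-the-air federated learning: Protocol, convergence, and device scheduling,'' arXiv:2609.08312, 2026.
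\bibitem{reed} H. Chen and Z. Bozorgasl, ``Resource-element energy difference for noncoherent over-the-air federated learning,'' arXiv:2605.07263, 2026.
\bibitem{lilin} H. Li and Z. Lin, ``Restarted nonconvex accelerated gradient descent: No more polylogarithmic factor in the $O(\epsilon^{-7/4})$ complexity,'' \emph{J. Mach. Learn. Res.}, vol. 24, 2023.
\bibitem{patitucci} F. Patitucci, R. Jiang, and A. Mokhtari, ``Improving online-to-nonconvex conversion for smooth optimization via double optimism,'' arXiv:2510.03167, 2025.
\bibitem{cmo} A. Cutkosky, H. Mehta, and F. Orabona, ``Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion,'' in \emph{Proc. ICML}, 2023.
\bibitem{guilty} Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, ``\,`Convex until proven guilty': Dimension-free acceleration of gradient descent on non-convex functions,'' in \emph{Proc. ICML}, 2017.
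\bibitem{xiong} S. Xiong, S. Jerad, and C. Cartis, ``A parameter-free first-order algorithm for non-convex optimization with $\tilde O(\epsilon^{-5/3})$ global rate,'' arXiv:2605.02127, 2026.
\bibitem{he} C. He, ``A stochastic first-order method with multi-extrapolated momentum for highly smooth unconstrained optimization,'' arXiv:2412.14488, 2024.
\bibitem{zhou} D. Zhou, ``Sharp first-order lower bounds for higher-order smooth nonconvex optimization,'' arXiv:2606.05438, 2026.
\bibitem{zss} H. Zhou, M. Sugiyama, and T. Suzuki, ``Finding stationary points under higher-order smoothness: Trapping algorithms and first-order lower bounds,'' arXiv:2610.02791, 2026.
\bibitem{zhang2} H. Zhang \emph{et al.}, ``Matching lower bounds for randomized first-order methods in Hessian-Lipschitz nonconvex optimization,'' arXiv:2610.00245, 2026.
\bibitem{zhang3} H. Zhang \emph{et al.}, ``Matching randomized first-order bounds for higher-order smooth nonconvex optimization,'' arXiv:2610.17074, 2026.
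\bibitem{drive} S. Vargaftik \emph{et al.}, ``DRIVE: One-bit distributed mean estimation,'' in \emph{Proc. NeurIPS}, 2021.
\bibitem{zoom} R. W. Brockett and D. Liberzon, ``Quantized feedback stabilization of linear systems,'' \emph{IEEE Trans. Autom. Control}, vol. 45, no. 7, 2000.
\bibitem{stich} S. U. Stich, J.-B. Cordonnier, and M. Jaggi, ``Sparsified SGD with memory,'' in \emph{Proc. NeurIPS}, 2018.
\bibitem{even} M. Even \emph{et al.}, ``Continuized accelerations of deterministic and stochastic gradient descents, and of gossip algorithms,'' in \emph{Proc. NeurIPS}, 2021.
\bibitem{zhangcutkosky} Q. Zhang and A. Cutkosky, ``Random scaling and momentum for non-smooth non-convex optimization,'' in \emph{Proc. ICML}, 2024.
\bibitem{hermant} J. Hermant, J.-F. Aujol, C. Dossal, L. Huang, A. Rondepierre, and I. Waldspurger, ``Continuized Nesterov momentum achieves the $O(\varepsilon^{-7/4})$ complexity in smooth nonconvex optimization,'' arXiv:2602.05504, 2026.
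\bibitem{yu} Y. Yu, P. Xu, and Q. Gu, ``Third-order smoothness helps: Faster stochastic optimization algorithms for finding local minima,'' in \emph{Proc. NeurIPS}, 2018.
\bibitem{lower1} Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, ``Lower bounds for finding stationary points I,'' \emph{Math. Program.}, vol. 184, pp. 71--120, 2020.
\end{thebibliography}

\end{document}
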